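# From Zero to One Half: The Sharp Adaptivity Threshold of Submodular Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well an unknown monotone submodular function can be maximized over $k$-subsets of $n$ items when its values are requested in $r$ batches of polynomial size. It is known that a constant ratio can be obtained with $O(\log n)$ batches and requires $\Omega(\log n/\log\log n)$ of them. We determine the optimal ratio for every $r$ up to a universal constant: provided $k$ is not too small, it is $\Theta(\min\{1,\sqrt r\,(k/n)^{1/(2r+1)}\})$. We then show that there is a sharp threshold, with leading constant one, at $r_*=\log(n/k)/\log\log(n/k)$. With $r_*$ batches the optimal ratio tends to zero, while $(1+o(1))r_*$ batches suffice for the ratio $1/2-o(1)$. The value $1/2$ is exact: with $cr_*$ batches, $1<c<2$, no algorithm exceeds $1/2+(c-1)/4+o(1)$.

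## 1 Introduction

Many selection problems in machine learning, such as choosing features, training examples or experiments, ask for $k$ out of $n$ items that maximize a monotone submodular function. The function is usually known only through evaluations. One evaluation may be slow while many can run at once, so the scarce resource is the number of sequential rounds.

The greedy algorithm attains the ratio $1-1/\mathrm e$ in $k$ rounds [14]. Balkanski and Singer [5] showed that $O(\log n)$ rounds suffice for a constant ratio and that $\Omega(\log n/\log\log n)$ rounds are necessary. For a single round, which corresponds to optimizing from a fixed training sample, the worst-case ratio is $n^{-1/4+o(1)}$ [2]. These results leave a basic question open:

*What is the best approximation ratio attainable with $r$ rounds of queries?*

Knowing the exponent of $n$ is not enough. When $r$ is of order $\log n/\log\log n$, the quantity $n^{1/r}$ is itself polylogarithmic, so logarithmic losses hide the transition to a constant ratio. This leads to a sharper question:

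*At how many rounds does a constant ratio become possible, and which constant is it?*

The main difficulty is a mismatch between two distributions. The learner forms queries by sampling items from a distribution $q$. The value it still lacks is carried by an unknown distribution $\pi$ on the optimal items. To reduce the mismatch, we multiply the weight of each item by its marginal value, accumulated along a growing random set. Optimal items keep their marginal value for a long time. The normalizing constant of the update is, on average, the value collected in that round. Since all rounds contribute to one solution, a typical normalizing constant is only a $1/r$ fraction of the final value. This produces the factor $\sqrt r$.

The barrier at $1/2$ has a different cause. An adversary can briefly halt the search for one group of optimal items by offering decoys that cannot yet be told apart from them. If the groups are halted one after another, all of them are late, and the decoys together give only about half of the optimum.

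**Our Contribution**

1. We determine the round–approximation tradeoff up to a universal constant, simultaneously for all $r$ (Theorem 1).
2. We locate the threshold for a constant ratio, including its leading constant, and show that the optimal ratio jumps there from $0$ to exactly $1/2$ (Theorem 2).
3. We prove that the ratio is at most $1/2+1/(4p)+o(1)$ with $cr_*$ rounds, for every integer $p\ge2$ and $c<p/(p-1)$ (Theorem 4).
4. We give one polynomial-time algorithm that attains both the tradeoff and the ratio $1/2$ (Theorem 5).

**Related Literature.** The ratio $1-1/\mathrm e-\epsilon$ was obtained in $O(\epsilon^{-2}\log n)$ rounds in [3, 8], and polylogarithmic bounds for matroid and packing constraints appear in [4, 6, 9]. These guarantees do not reach $o(\log n)$ rounds. Li, Liu and Vondrák [13] showed that $r$ rounds cannot beat $1-1/\mathrm e-\Omega(\min\{1/r,\log^2n/r^3\})$. Near $r_*$ that bound tends to $1-1/\mathrm e$, whereas ours tends to $1/2$.

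Several of our ingredients come from earlier work. Theorem 3 retunes the layered instance of [5] to remove its logarithmic losses. The function in Theorem 4 adapts the weighted coverage construction that Feldman, Norouzi-Fard, Svensson and Zenklusen [10] used for one-way communication, and it is flattened as in the symmetry gap method [15, 13]. The new element there is a schedule of delays that enforces an order of discovery even though every item can be queried from the start. Our algorithm uses random prefixes as in [4], a threshold argument as in [1], and iterated reweighting in the spirit of [7].

**Notation.** We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. Logarithms are natural unless a base is shown. For distributions on $[n]$, $H(\pi)$ is the entropy and $\mathrm{KL}(\pi\|q)$ is the relative entropy.

## 2 Preliminary

### 2.1 Submodular Functions

For $f:2^{[n]}\to\mathbb R$, let $f(e\mid S)=f(S\cup\{e\})-f(S)$. The function is *monotone submodular* if $f(e\mid S)\ge f(e\mid S')\ge0$ whenever $S\subset S'$. This class is closed under sums and under truncation $f\mapsto\min\{c,f\}$. We assume $f(\emptyset)=0$ and $f\not\equiv0$, and put
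$$\mathrm{OPT}=\max_{|S|\le k}f(S),\qquad F=\max_e f(\{e\}).$$

### 2.2 Sums of Bernoulli Variables

Let $X$ be a sum of independent Bernoulli variables with mean $\mu$. We use the Chernoff bounds
$$\mathbb P(X\ge b)\le2^{-b}\quad(b\ge6\mu),\qquad \mathbb P(X\le\mu/2)\le \mathrm e^{-\mu/8};\tag{1}$$
see [11]. If $X$ is binomial, then $\mathbb P(X\ge\lfloor\mu\rfloor)\ge1/2$ [12].

## 3 Problem Setup

Let $n\ge2$ and $k,r\in[n]$. Fix a constant $\beta\ge11$ and let $Q=n^\beta$.

**Definition 1.** An *$r$-round algorithm* chooses, in each of $r$ rounds, a batch of subsets of $[n]$ and receives their exact values. A batch may depend on earlier answers and on internal randomness. The algorithm makes at most $Q$ queries in total, on sets of any size, and outputs a set $Y$ with $|Y|\le k$. The *optimal ratio* is
$$\alpha(n,k,r)=\sup_{\text{algorithms}}\ \inf_f\ \frac{\mathbb Ef(Y)}{\mathrm{OPT}},$$
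where $f$ ranges over monotone submodular functions.

Our results involve three quantities:
$$\Lambda=\frac{(n/k)^{1/(2r+1)}}{\sqrt r},\qquad \lambda_r=\frac{(n/k)^{1/r}}{r},\qquad r_*=\frac{\log(n/k)}{\log\log(n/k)}.$$
We state the main theorems here and derive them in Section 6.

**Theorem 1.** *We always have $\alpha(n,k,r)\ge\frac1{112}\min\{1,\Lambda^{-1}\}$. If $k\ge r\Lambda\log_2(nQ)$, then also $\alpha(n,k,r)\le20\min\{1,\Lambda^{-1}\}$.*

**Theorem 2.** *Let $n\to\infty$ with $k\ge\log^3n$ and $n/k\to\infty$. Write $\alpha=\alpha(n,k,r)$.*

1. *We have $\alpha\to0$ if and only if $\lambda_r\to\infty$. In particular, $\alpha\to0$ when $r\le r_*$.*
2. *If $\lambda_r\to0$, then $\liminf\alpha\ge1/2$. If in addition $r\le(1+o(1))r_*$, then $\alpha\to1/2$. Both conditions hold for $r=\lceil(1+(\log\log(n/k))^{-1/2})\,r_*\rceil$.*
3. *If $r/r_*\to c\in(1,2)$, then*
$$\frac12\le\liminf\alpha\le\limsup\alpha\le\frac12+\frac1{4\lceil1/(c-1)\rceil}.$$

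Section 4 gives the lower bounds on the number of rounds, and Section 5 gives the algorithm.

## 4 Lower Bound

Both constructions draw $f$ at random. Conditioning on the internal randomness of the algorithm gives
$$\alpha(n,k,r)\,\mathbb E\,\mathrm{OPT}\le\sup\mathbb Ef(Y),\tag{2}$$
where the supremum is over deterministic algorithms.

In both constructions, $f$ is determined by independent random *depths* $d(e)\in\{0,1,2,\dots\}$. A *schedule* is a family of deterministic integers $0=\ell_0(e)\le\dots\le\ell_r(e)$. Let $\mathcal G_t$ be the $\sigma$-algebra generated by the variables $\min\{d(e),\ell_t(e)\}$. Given $m,b>0$, call a set $S$ *$t$-typical* if $|S|\ge m$, or if at most $b$ items of $S$ satisfy $d(e)>\ell_{t-1}(e)$.

**Lemma 1.** *Assume that, for all $e$ and $t\in[r]$,*
$$\mathbb P\big(d(e)>\ell_{t-1}(e)\,\big|\,d(e)\ge\ell_{t-1}(e)\big)\le\frac b{6m}.$$
*Assume also that, for all $S$ and $t\in[r]$, there is a $\mathcal G_t$-measurable variable $f_t(S)$ that equals $f(S)$ whenever $S$ is $t$-typical. Then for every deterministic $r$-round algorithm with output $Y$, there is a $\mathcal G_r$-measurable set $Y'$ with $|Y'|\le k$ and $\mathbb P(Y\ne Y')\le Q2^{-b}$.*

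*Proof.* Run the algorithm with the answers $f_t$ in round $t$, and call its output $Y'$. By induction, the queries of round $t$ in this run are $\mathcal G_{t-1}$-measurable, and $Y'$ is $\mathcal G_r$-measurable. Given $\mathcal G_{t-1}$, the events $\{d(e)>\ell_{t-1}(e)\}$ are independent and have probability at most $b/(6m)$. By (1), each query of round $t$ fails to be $t$-typical with conditional probability at most $2^{-b}$. If no query fails, this run coincides with the true run. ∎

### 4.1 The Case of Few Rounds

**Theorem 3.** *Let $\rho\ge1$ satisfy $(6r)^r\rho^{2r+1}\le n/k$ and $k\ge\rho r\log_2(nQ)$. Then $\alpha(n,k,r)\le8/\rho$.*

*Proof.* Set $m=\rho k$, $b=k/(\rho r)$ and $\phi=b/(6m)=1/(6\rho^2r)$. Let the depths lie in $\{0,\dots,r+1\}$, with $\mathbb P(d(e)\ge i)=\phi^i$ for $i\le r$ and $\mathbb P(d(e)=r+1)=\phi^r/\rho$. Writing $s_i$ for the number of items of depth $i$ in $S$, define
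$$f(S)=\min\Big\{k,\ \frac{|S|}\rho+\sum_{i=1}^r\min\{s_i,b\}+s_{r+1}\Big\}.$$
This function is monotone submodular. The number of items of depth $r+1$ is binomial with mean at least $k$, so $\mathbb E\,\mathrm{OPT}\ge k/2$.

Take $\ell_t(e)=t$. On $t$-typical sets, $f$ equals the $\mathcal G_t$-measurable function
$$f_t(S)=\min\Big\{k,\ \frac{|S|}\rho+\sum_{1\le i<t}\min\{s_i,b\}+\sum_{i\ge t}s_i\Big\}.$$
Lemma 1 therefore applies. Given $\mathcal G_r$, each item of $Y'$ has depth $r+1$ with probability at most $1/\rho$. Since $Q2^{-b}\le1/n\le1/\rho$,
$$\mathbb Ef(Y)\le\frac k\rho+rb+\frac k\rho+kQ2^{-b}\le\frac{4k}\rho.$$
Now apply (2). ∎

### 4.2 The Case of Rounds Beyond the Threshold

**Theorem 4.** *Fix an integer $p\ge2$ and a constant $c<p/(p-1)$. Let $n\to\infty$ with $k\ge\log^3n$, $n/k\to\infty$ and $r\le cr_*$. Then*
$$\limsup\alpha(n,k,r)\le\frac12+\frac1{4p}.$$

*Remark 1.* The instance has $p$ blocks, each with optimal items at depth $R\approx r_*$. Block $j$ also has decoys at a smaller depth $\sigma_j$. Its decoys and its optimal items behave identically until the decoys of block $j-1$ have been found. As a result, each block loses about $R/(p-1)$ rounds.

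*Proof.* **Construction.** Fix $\eta\in(0,1/(p+1))$ and $\gamma\in(0,1)$ with $\gamma p/(p-1)>c$. Put
$$R=\lfloor\gamma r_*\rfloor,\qquad\Delta=\Big\lfloor\frac{R-1}{p-1}\Big\rfloor,\qquad\sigma_j=(p-j)\Delta\quad(j\in[p]),$$
$$K=\frac{2k}{p(p+1)},\qquad b=\frac{\eta K}R,\qquad m=\frac{pk}\eta,\qquad\phi=\frac b{6m}.$$
Then $1/\phi$ is a constant multiple of $R$, so $R\log(1/\phi)=(\gamma+o(1))\log(n/k)$. Also $b/\log n\to\infty$. Hence $(Q+1)2^{-b}\to0$, and for large $n$,
$$\lfloor n/p\rfloor\phi^R\ge2k,\qquad r\le R-1+\Delta,\qquad\eta K\ge1.\tag{3}$$

Partition $[n]$ into fixed blocks $N_1,\dots,N_p$, each of size at least $\lfloor n/p\rfloor$. Let the depths lie in $\{0,\dots,R\}$, with $\mathbb P(d(e)\ge i)=\phi^i$. For a set $S$, let $s_{j,i}$ count its items of depth $i$ in $N_j$. With $\kappa_j=(j-\eta)K\ge b$, define
$$z_j=\sum_{i<\sigma_j}\min\{s_{j,i},b\}+\sum_{i\ge\sigma_j}s_{j,i},$$
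$$y_j=\sum_{\sigma_j<i<R}\min\{s_{j,i},b\}+\min\{s_{j,R},\kappa_j\},\qquad x_j=z_j-y_j.$$
Both $x_j$ and $y_j$ are nonnegative and nondecreasing in every count, and $y_j\le jK$.

For $u\ge0$ and $w\in[0,1]$, let
$$\Phi(u,w)=1-\mathrm e^{-u}\psi(w),\qquad\psi(w)=\begin{cases}\mathrm e^{-w},&w\le\eta,\\ \mathrm e^{-\eta}(1+\eta-w),&w\ge\eta.\end{cases}$$
This function takes values in $[0,1]$. Its partial derivatives are $\Phi_u=\mathrm e^{-u}\psi(w)$ and $\Phi_w=\mathrm e^{-u-\min\{w,\eta\}}$. They are nonincreasing in both arguments and satisfy $0\le\Phi_u\le\Phi_w\le1$. Moreover,
$$\mathrm e^{-\eta}w\le\Phi(u,w)\le1-\mathrm e^{-u}(1-w)\le u+w.\tag{4}$$
Set $D_0=0$ and, for $j\in[p]$,
$$u_j=\frac{x_j}{j^2K},\qquad w_j=\frac{y_j}{j^2K}+\frac{D_{j-1}}j,\qquad D_j=j\,\Phi(u_j,w_j).$$
By induction $w_j\le1$ and $D_j\le j$, so the recursion is well defined. The instance is
$$f(S)=\min\{p,\ D_p+\eta|S|/k\}.$$

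**Submodularity.** View $D_p$ as a function of $(x,y)$. The chain rule gives
$$\frac{\partial D_p}{\partial x_j}=\frac{\Phi_u(u_j,w_j)}{jK}\prod_{i>j}\Phi_w(u_i,w_i),\qquad\frac{\partial D_p}{\partial y_j}=\frac1{jK}\prod_{i\ge j}\Phi_w(u_i,w_i).\tag{5}$$
Every $u_i$ and $w_i$ is nondecreasing in $(x,y)$. Thus both derivatives are nonnegative and nonincreasing in $(x,y)$, and the first is at most the second.

Now consider the right derivative of $D_p$ in the real variable $s_{j,i}$.

- For $i<\sigma_j$, it is $\partial D_p/\partial x_j$ below the cap and zero from the cap on.
- For $i=\sigma_j$, it is $\partial D_p/\partial x_j$.
- For $i>\sigma_j$, it is $\partial D_p/\partial y_j$ below the cap and $\partial D_p/\partial x_j$ from the cap on.

In each case it is nonnegative and nonincreasing in all counts. Integrating over a unit interval shows that $D_p$, and hence $f$, is monotone submodular.

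**What the queries reveal.** For $e\in N_j$, use the schedule
$$\ell_t(e)=\begin{cases}t,&t\le\sigma_j,\\ \sigma_j,&\sigma_j\le t\le\sigma_j+\Delta,\\ t-\Delta,&t\ge\sigma_j+\Delta.\end{cases}$$
By (3) and $\sigma_j\le R-1$, we have $\ell_r(e)\le R-1$. If $|S|\ge m$, then $f(S)=p$. Suppose that $S$ is $t$-typical and $|S|<m$. We express $f(S)$ through $\mathcal G_t$-measurable quantities.

First, with $h=\min\{t,\sigma_j\}$,
$$z_j=\sum_{i<h}\min\{s_{j,i},b\}+\sum_{i\ge h}s_{j,i}.\tag{6}$$
For $t>\sigma_j$ this is the definition. For $t\le\sigma_j$ it holds because $\sum_{i\ge t}s_{j,i}\le b$, and in that case also $z_j\le(t+1)b\le\eta K$. The right-hand side of (6) is $\mathcal G_t$-measurable.

Next, suppose $t>\sigma_j+\Delta$. Typicality gives $\sum_{i\ge t-\Delta}s_{j,i}\le b$, so
$$y_j=\sum_{\sigma_j<i<t-\Delta}\min\{s_{j,i},b\}+\sum_{i\ge t-\Delta}s_{j,i}.\tag{7}$$
This right-hand side is also $\mathcal G_t$-measurable.

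Finally, suppose $t\le\sigma_j+\Delta$. Then $\ell_{t-1}\le\sigma_j$ on $N_j$, so $y_j\le b\le\eta K$. Every block $i<j$ has $t\le\sigma_i$, so $z_i\le\eta K$. By (4),
$$D_{j-1}\le\sum_{i<j}\frac{z_i}{iK}\le(j-1)\eta.$$
Hence $w_j\le\eta$. In this range $\Phi$ depends only on $u+w$, and
$$D_j=j\Big(1-\exp\Big(-\frac{z_j}{j^2K}-\frac{D_{j-1}}j\Big)\Big).\tag{8}$$

Formulas (6)–(8) compute $D_1,\dots,D_p$ successively from $\mathcal G_t$-measurable quantities. They define $f_t(S)$, which we set to zero if an argument leaves the domain of $\Phi$. Thus Lemma 1 applies.

**Value of the output.** The set $Y'$ is $\mathcal G_r$-measurable, has at most $k\le m$ items, and $\ell_r<R$. By (1), except with probability $2^{-b}$, it contains at most $b$ items of depth $R$. In that event $y_j\le Rb=\eta K$ for all $j$, so (5) gives
$$D_p(x,y)\le D_p(x,0)+p\eta.$$
When $y=0$, inequality (4) gives $j-D_j\ge\mathrm e^{-u_j}\big(1+(j-1-D_{j-1})\big)$. Iterating,
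$$p-D_p(x,0)\ge\sum_{i=1}^p\exp\Big(-\sum_{j\ge i}u_j\Big).$$
Apply $\mathrm e^{-X}\ge c_i(1-\log c_i-X)$ to the $i$-th term, with $c_i=(2i-1)/(2p)$. Since $\sum_{i\le j}c_i=j^2/(2p)$, we obtain
$$D_p(x,0)\le\sum_{i=1}^p(1-c_i+c_i\log c_i)+\frac1{2p}\sum_{j=1}^pj^2u_j.$$
The function $1-\xi+\xi\log\xi$ is convex and has integral $1/4$ over $[0,1]$. The first sum is a midpoint sum, so it is at most $p/4$. Also $\sum_jj^2u_j\le k/K=p(p+1)/2$. Therefore $D_p(x,0)\le p/2+1/4$, and
$$\mathbb Ef(Y)\le\frac p2+\frac14+(p+1)\eta+p(Q+1)2^{-b}.\tag{9}$$

**Value of the optimum.** By (1) and (3), with probability at least $1-p\mathrm e^{-k/4}$ every block has at least $k$ items of depth $R$. Choose $\lceil\kappa_j\rceil\le jK$ of them from $N_j$. The resulting set is feasible because $\sum_jjK=k$. For this set, (4) gives $D_j\ge\mathrm e^{-\eta}(1-\eta+D_{j-1})$, and so
$$\mathrm{OPT}\ge p(1-\eta)\mathrm e^{-p\eta}\ge p\big(1-(p+1)\eta\big).$$
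Combine this with (2) and (9). Letting $n\to\infty$ and then $\eta\to0$ completes the proof. ∎

## 5 Upper Bound

### 5.1 The Case of a Fixed Threshold

We first describe the procedure for one threshold $\tau$.

**Algorithm 1: Survival Reweighting**

**Input:** a threshold $\tau\ge F/k$.

**Initialize:** $S_0$ is the empty list and $q_1$ is uniform on $[n]$.

**For** $j=1,\dots,r$:

1. Draw $e_1,\dots,e_{k^2}$ independently from $q_j$. Let $P_t=\{e_1,\dots,e_t\}$ and $B_t=S_{j-1}\cup P_t$.
2. In one batch, query $B_t$ and $B_t\cup\{e\}$ for all $0\le t<k^2$ and $e\in[n]$. Put
$$g_t(e)=f(e\mid B_t)\,\mathbf 1\{f(e\mid B_t)\ge\tau\}.$$
3. Form $S_j$ by appending to $S_{j-1}$, in order, each $e_{t+1}$ with $g_t(e_{t+1})>0$.
4. Set
$$G_j(e)=\sum_{0\le t<k^2}g_t(e),\qquad Z_j=\sum_eq_j(e)G_j(e),\qquad q_{j+1}(e)=\frac{q_j(e)G_j(e)}{Z_j}.$$
If $Z_j=0$, set $q_{j+1}=q_j$ instead.

**Output:** the list $S=S_r$, the distribution $q=q_{r+1}$ and the number $Z=\sum_jZ_j$.

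Let $\Gamma$ be the sum of $g_t(e_{t+1})$ over all steps of all rounds. When $e_{t+1}$ is appended, every earlier item of the list lies in $B_t$. Submodularity therefore gives $f(S)\ge\Gamma$. It also shows that, if $|S|\ge k$, the first $k$ items have value at least $k\tau$.

Call a run *balanced* if $Z\le2\Gamma+2F$. The algorithm can check this condition without further queries.

**Lemma 2.** *A run is balanced with probability at least $1-1/\mathrm e$.*

*Proof.* Given all earlier draws, $X=g_t(e_{t+1})$ lies in $[0,F]$ and has mean $\mu=\sum_eq_j(e)g_t(e)$. Since $\mathrm e^{-x}\le1-x/2$ on $[0,1]$, the conditional expectation of $\exp((\mu/2-X)/F)$ is at most one. Multiplying over all steps gives $\mathbb E\exp((Z/2-\Gamma)/F)\le1$. Markov's inequality finishes the proof. ∎

To measure what a run has missed, fix an ordered optimal set $O$ and write $O_{<o}$ for the items preceding $o$. Using the final list $S$, define
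$$v_o=f(o\mid S\cup O_{<o}),\qquad a_o=(v_o-\tau)_+,\qquad A=\sum_{o\in O}a_o.$$
Telescoping gives
$$\mathrm{OPT}\le f(S)+\sum_{o\in O}v_o\le f(S)+k\tau+A.\tag{10}$$
When $A>0$, let $\pi(o)=a_o/A$. The next lemma bounds the mismatch between $\pi$ and the learned distribution $q$. It holds for every realization of the draws.

**Lemma 3.** *If $A>0$, then $Z>0$ and*
$$\mathrm{KL}(\pi\|q)\le\log\frac nk-r\log\frac{rA^2}{4\mathrm e\,k\tau Z}.$$

*Proof.* Fix a round $j$. For $o$ in the support of $\pi$, define the survival time
$$T_o=\#\{0\le t<k^2:\ f(o\mid B_t)\ge\tau+a_o/2\}.$$
By submodularity, the indices counted form an initial segment. Since $B_0\subset S$, we have $f(o\mid B_0)\ge v_o=\tau+a_o$, so $T_o\ge1$ and
$$G_j(o)\ge a_oT_o/2>0.\tag{11}$$
By induction on $j$, it follows that $q_j(o)>0$ and $Z_j>0$.

For $0\le t<k^2$ and $o\in O$, put $v_o(t)=f(o\mid S\cup P_t\cup O_{<o})$. Then $v_o(t)\le\min\{v_o,f(o\mid B_t)\}$. In particular, $T_o\le t$ implies $v_o-v_o(t)\ge a_o/2$. On the other hand,
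$$\begin{aligned}\sum_{o\in O}\big(v_o-v_o(t)\big)&=\big[f(S\cup O)-f(S)\big]-\big[f(S\cup P_t\cup O)-f(S\cup P_t)\big]\\&\le f(S\cup P_t)-f(S)\le t\tau.\end{aligned}$$
The last step holds because each $e_i$ either belongs to $S$ or satisfies $f(e_i\mid S\cup P_{i-1})\le f(e_i\mid B_{i-1})<\tau$.

Let $L=A/(2\tau)$. Since $A\le kF$, we have $L<k^2$. We have shown that $\pi(T_o\le t)\le t/L$ for integers $t<k^2$, and hence for all real $t\in[0,L]$. Under $\pi$, the variable $T_o$ therefore stochastically dominates a uniform variable on $[0,L]$, so $\mathbb E_\pi\log T_o\ge\log L-1$. With (11), this gives
$$\mathbb E_\pi\log G_j\ge\log\frac{A^2}{4\mathrm e\tau}-H(\pi).$$

Finally, $q(o)=n^{-1}\prod_jG_j(o)/Z_j$, and $\prod_jZ_j\le(Z/r)^r$ by the AM–GM inequality. Hence
$$\mathrm{KL}(\pi\|q)=-H(\pi)-\mathbb E_\pi\log q\le\log n+(r-1)H(\pi)-r\log\frac{rA^2}{4\mathrm e\tau Z}.$$
The claim follows from $H(\pi)\le\log k$. ∎

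A small mismatch can be turned into value without another query.

**Lemma 4.** *Suppose $A>0$, and let $W$ consist of $k$ independent draws from $q$. Given the run,*
$$\mathbb Ef(W)\ge\tfrac12A\exp\big(-\mathrm{KL}(\pi\|q)\big).$$

*Proof.* By monotonicity and submodularity, $f(W)\ge\sum_{o\in W\cap O}v_o$. Also
$$\mathbb P(o\in W)\ge1-\mathrm e^{-kq(o)}\ge\frac{kq(o)}{1+kq(o)}.$$
Jensen's inequality gives
$$\log\frac{\mathbb Ef(W)}A\ge\mathbb E_\pi\log\frac{kq}{1+kq}=-\mathrm{KL}(\pi\|q)-\mathbb E_\pi\log\Big(\frac1{k\pi}+\frac q\pi\Big).$$
The support of $\pi$ has at most $k$ items, so $\mathbb E_\pi[1/(k\pi)+q/\pi]\le2$. A second application of Jensen's inequality proves the lemma. ∎

### 5.2 The General Case

The appropriate threshold is unknown, so we try a grid of thresholds in parallel. The first batch of Algorithm 1 does not depend on $\tau$ and contains all singletons. Thus $F$ is known by the time $\tau$ is first used, and the grid costs no extra round.

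**Algorithm 2: Parallel Thresholds**

1. Let $\tau_i=(F/k)(1+1/n)^i$ for $0\le i\le I$, where $I$ is the least integer with $(1+1/n)^I>k$.
2. For each $i$, execute $\lceil\log(3n^3)\rceil$ independent copies of Algorithm 1, all in parallel. Keep a balanced copy if there is one, and an arbitrary copy otherwise.
3. Let $i_*$ be the least index whose list has fewer than $k$ items. It exists because $\tau_I>F$.
4. Form four feasible candidates:
   - $Y_1$ is the list at index $i_*$.
   - $Y_2$ consists of the first $k$ items of the list at index $i_*-1$, and is empty if $i_*=0$.
   - $Y_3$ is a best singleton.
   - $Y_4$ consists of $k$ draws from the final distribution at index $i_*$.

There are at most $3n^2$ thresholds, $2n$ copies per threshold and $2n^4$ queries per copy. Even if three candidates are evaluated afterwards, the total is at most $12n^7+3\le Q$. The number of arithmetic operations is also polynomial.

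**Theorem 5.** *Returning a uniformly random candidate uses $r$ rounds and gives*
$$\alpha(n,k,r)\ge\frac1{8(3+11\Lambda)}.\tag{12}$$
*Evaluating $Y_1,Y_2,Y_3$ in one more round and returning the best gives, for $r<n$,*
$$\alpha(n,k,r+1)\ge\frac{1-1/n}{2+1/n+10\sqrt{\lambda_r}}.\tag{13}$$

*Proof.* By Lemma 2 and a union bound, all retained copies are balanced with probability at least $1-1/n$. Condition on runs for which this holds. Let $V=\max\{f(Y_1),f(Y_2),F\}$, and let $\tau,Z,A$ refer to the copy at index $i_*$.

If $i_*=0$, then $k\tau=F$. Otherwise $f(Y_2)\ge k\tau/(1+1/n)$. In both cases $k\tau\le(1+1/n)V$. Balancedness gives $Z\le2f(Y_1)+2F\le4V$. By (10),
$$\mathrm{OPT}\le(2+1/n)V+A.\tag{14}$$
It remains to bound $A$, and we may assume $A>0$. Since $4\mathrm e\,k\tau Z\le100V^2$, Lemma 3 yields
$$\exp\big(-\mathrm{KL}(\pi\|q)\big)\ge\frac kn\Big(\frac{rA^2}{100V^2}\Big)^r.\tag{15}$$
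The left-hand side is at most one, so $A\le10\sqrt{\lambda_r}\,V$. Together with (14), this proves (13).

For (12), let $U=\max\{V,\mathbb Ef(Y_4)\}$, where the expectation is over the final draws. Lemma 4 and (15) give
$$\Big(\frac AU\Big)^{2r+1}\le\frac{2n}k\Big(\frac{100}r\Big)^r=2\sqrt r\,100^r\Lambda^{2r+1}\le(11\Lambda)^{2r+1}.$$
Thus $\mathrm{OPT}\le(3+11\Lambda)U$. A uniformly random candidate has conditional expected value at least $U/4$, and the conditioning event has probability at least $1/2$. ∎

## 6 Discussion on the Tradeoff and the Threshold

We now combine the lower and upper bounds.

*Proof of Theorem 1.* The first claim follows from (12). The second is trivial when $\Lambda\le20$. Otherwise $\rho=\Lambda/\sqrt6$ satisfies the assumptions of Theorem 3, which gives $\alpha\le8\sqrt6/\Lambda\le20/\Lambda$. ∎

*Proof of Theorem 2.* Write $L=\log(n/k)$, so that $\log\lambda_r=L/r-\log r$.

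Suppose $\lambda_r\to\infty$, and fix $\rho\ge1$. Eventually $\lambda_r\ge6\rho^3$, which implies $(6r)^r\rho^{2r+1}\le n/k$ and $r=O(\log n)$. Since $k\ge\log^3n$, Theorem 3 applies and $\limsup\alpha\le8/\rho$. As $\rho$ is arbitrary, $\alpha\to0$. Conversely, $\Lambda\le\lambda_r^{r/(2r+1)}$, so (12) keeps $\alpha$ away from zero along any subsequence on which $\lambda_r$ is bounded. For $r\le r_*$ we have $\log\lambda_r\ge\log\log L\to\infty$. This proves the first part.

Suppose $\lambda_r\to0$. Then $r\to\infty$, because $\lambda_r\ge1/r$. For $\lambda_r\le1$ and $r\ge2$,
$$\lambda_{r-1}=\frac{(r\lambda_r)^{r/(r-1)}}{r-1}\le4\lambda_r.$$
Applying (13) with $r-1$ gives $\liminf\alpha\ge1/2$. If also $r\le(1+o(1))r_*$, then Theorem 4 applies for every fixed $p$, so $\alpha\to1/2$. For the stated choice of $r$,
$$\log\lambda_r\le-(1-o(1))\sqrt{\log L}+\log\log L\to-\infty.$$
This proves the second part.

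Finally, if $r/r_*\to c\in(1,2)$, then $\log\lambda_r=(1/c-1+o(1))\log L\to-\infty$, so $\liminf\alpha\ge1/2$. The integer $p=\lceil1/(c-1)\rceil$ satisfies $p\ge2$ and $c<p/(p-1)$. Theorem 4, applied with a constant between $c$ and $p/(p-1)$, gives the remaining bound. ∎

*Remark 2.* Taking $p=2$ bounds the ratio by $5/8+o(1)$ for every fixed $c<2$. Since $5/8<1-1/\mathrm e$, approaching the greedy guarantee takes asymptotically at least twice as many rounds as approaching $1/2$.

Earlier results are usually stated for the worst budget $k$. Our bounds then take the following form.

**Proposition 1.** *Let $\Lambda_0=n^{1/(2r+2)}/\sqrt r$ and $\ell=\log_2(nQ)$. Then*
$$\frac1{224}\min\{1,\Lambda_0^{-1}\}\le\min_k\alpha(n,k,r)\le20\,\ell^{1/(2r+2)}\Lambda_0^{-1}.$$
*In particular, for $r\ge\log\log n$ the worst-case ratio is $\Theta(\min\{1,\sqrt r\,n^{-1/(2r+2)}\})$, with constants depending only on $\beta$.*

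*Proof.* If $k\le\Lambda_0$, the best singleton has ratio at least $1/\Lambda_0$. Otherwise $\Lambda\le r^{1/(4r+2)}\Lambda_0\le2\Lambda_0$, and Theorem 1 gives the first inequality.

For the second, put $\rho=(n/\ell)^{1/(2r+2)}/\sqrt{6r}$. The claim is trivial if $\rho<1$. Otherwise let $k=\lceil\rho r\ell\rceil\le2\rho r\ell$. Then $k(6r)^r\rho^{2r+1}\le n$, so Theorem 3 gives $\alpha(n,k,r)\le8/\rho$. ∎

## 7 Conclusions and Future Works

We have determined the round–approximation tradeoff of monotone submodular maximization up to a universal constant, and shown that the optimal ratio jumps from $0$ to $1/2$ at $(1+o(1))\log(n/k)/\log\log(n/k)$ rounds. Three questions remain. First, we do not determine the exact limiting ratio when $r/r_*$ tends to a constant $c>1$, or when $\lambda_r$ tends to a positive constant. Second, our lower bounds exclude very small budgets, which leaves the factor $\ell^{1/(2r+2)}$ in Proposition 1. Third, it would be interesting to know whether matroid constraints have the same threshold and the same jump.
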